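# Selective Control of Neuron Populations with Charge-Balanced Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An electrode delivers the same waveform to all neurons around it, with a gain that falls with distance. Can a charge-balanced waveform fire a deep target and spare the tissue around it? We study this question for identical threshold neurons with bounded active currents and gating rates, stable hyperpolarized states, and inputs of unrestricted amplitude. The answer is governed by one number, the rebound index. If it is negative and the gains lie in a pointed cone, then, for all but countably many thresholds, charge-balanced inputs can recruit any prescribed region, to any resolution and at any finite depth. If it is positive, no input can do so beyond a bounded depth. In the first case we also find the price of charge balance. Selecting a target across a gain ratio $G$ takes time of order $G$, against $O(\log G)$ without the constraint. The shortest repeated block that does so also has length of order $G$.

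## 1. Introduction

Electrical stimulation is an established treatment for Parkinson's disease and epilepsy, but it fires many neurons besides the intended ones. Each electrode sends one waveform to the whole surrounding population, and ordinary pulses tend to recruit near neurons before far ones. The waveform can be designed, subject to a safety requirement: every stimulation cycle must carry zero net charge (Merrill et al., 2005).

Qin et al. (2025) asked which states such inputs can reach. They treated discrete-time linear systems and left continuous-time and nonlinear models open. For spatial precision, nonlinearity is essential. In a linear model, identical neurons at different distances from an electrode have proportional voltages, so the far one never fires alone. This paper asks when a nonlinear membrane removes this limitation, and what charge balance then costs.

**Related work.** Ruan et al. (2026) give necessary and sufficient conditions for charge-balanced controllability of linear systems. Neurons with a common input have been controlled separately by exploiting differences in their leak rates (Ching and Ritt, 2013; Nandi et al., 2017) or natural frequencies (Li et al., 2013). The neurons considered here differ only in their gains.

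The closest precedents come from simulations and experiments. Strong pulses can excite a shell of fibers while blocking nearer ones (Ranck, 1975). Prepulses can invert the current–distance relation (Grill and Mortimer, 1997), and asymmetric balanced pulses can favor cell bodies or fibers (McIntyre and Grill, 2000). Temporal interference aims at focal activation at depth (Grossman et al., 2017), and Paduro et al. (2026) analyze its action on a model neuron. We know of no earlier theorem that determines when arbitrary regions can be recruited.

Our construction borrows the conditioning prepulse from this literature, and the slowly decaying trailing edge from van den Honert and Mortimer (1979). It also uses needle variations (Pontryagin et al., 1962) and the tracking of slowly moving equilibria (Hoppensteadt, 1966).

**Contribution.** Under Assumptions 1 and 2 below, and for all but countably many thresholds, we prove three results.

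1. Arbitrary recruitment at all depths is characterized by a negative rebound index together with a pointed cone of gains. Only the boundary case of index zero is left undecided.
2. With one electrode, either the recruitment order can never be reversed, or every pattern can be recruited within some range of gains.
3. For a negative index and a pointed cone, the minimum stimulation time and the minimum length of a repeated block both grow linearly with the gain ratio.

## 2. Problem Formulation

Consider identical neurons stimulated by $m$ electrodes. The neuron with gain $b\in\mathbb R^m$ obeys
$$\dot v=-v+N(v,y)+b^\top u(t),\qquad \dot y=Y(v,y). \tag{1}$$
Here $v$ is the voltage measured from rest, $N$ is the active current, and the input $u$ is piecewise continuous. The gating variables $y$ stay in a compact set $\mathcal Y$, whatever $v$ does. The maps $N$ and $Y$ are $C^2$.

The neuron *fires* when $v$ reaches a threshold $\theta>0$. Then $v$ is reset to $v_r<\theta$, and $y$ may jump to any point of $\mathcal Y$. Unless stated otherwise, the neurons are uncoupled and start at the rest state $(0,y_0)$. The following assumptions hold throughout.

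**Assumption 1.** For every $\theta>0$, the maps $N$ and $Y$ are bounded on $(-\infty,\theta]\times\mathcal Y$.

**Assumption 2.** For each constant current $b^\top u\equiv I\le0$, the system (1) has an equilibrium $(v_I,y_I)$ with $v_I\le0$ and a Hurwitz Jacobian. It depends continuously on $I$ and is the rest state for $I=0$. For all sufficiently negative $I$, it attracts every solution that stays in $v\le0$.

The first assumption says that a strongly hyperpolarized membrane is essentially passive. Models of Hodgkin–Huxley type satisfy it once their rates and active driving forces are saturated below some voltage. The second says that steady hyperpolarization has a stable, silent response.

Given a block length $h>0$, the input is *charge-balanced* if
$$\int_{kh}^{(k+1)h}u(t)\,dt=0,\qquad k=0,1,2,\dots \tag{2}$$

**Definition 3.** A compact set of gains $\mathcal B$ is *selectively controllable under charge-balanced inputs* if the following holds for every closed $\mathcal A\subset\mathcal B$ and every $\delta>0$. Some input satisfying (2), and vanishing after finitely many blocks, fires every $b\in\mathcal A$ and never fires any $b\in\mathcal B$ with $\operatorname{dist}(b,\mathcal A)\ge\delta$.

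The set $\mathcal B$ may be a continuum, so the positions of individual neurons need not be known.

**Remark 4.** Suppose that the neuron is linear, or that it has no gating variable and $N$ is convex. The latter case covers the leaky and exponential integrate-and-fire models. Then the gains that never fire form a convex set containing $0$. In the linear case this is superposition. In the convex case, a convex combination $\bar v$ of two silent voltages satisfies $\dot{\bar v}\ge-\bar v+N(\bar v)+\bar b^\top u$, so it bounds the voltage of the combined gain $\bar b$ from above. Such a neuron cannot fire when its gain is surrounded by silent ones.

We first allow the blocks to differ, and then require them to be identical.

## 3. Non-repetitive blocks

We begin by separating the passive part of the voltage. Let $\dot p=-p+u$ with $p(0)=0$, and call $\phi:=b^\top p$ the *drive*. With $w:=v-\phi$ and $x:=(w,y)$, the system (1) becomes
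$$\dot x=F(x,\phi):=\big(-w+N(w+\phi,y),\;Y(w+\phi,y)\big). \tag{3}$$
Its rest state is $x_0=(0,y_0)$, and a constant drive $I$ acts as a constant current $I$.

Every continuous, piecewise $C^1$ function $p$ with $p(0)=0$ is produced by $u=\dot p+p$. The delivered charge is
$$q(t):=\int_0^tu=p(t)+\Psi(t),\qquad \Psi(t):=\int_0^tp. \tag{4}$$

Let $C=C(\theta):=\theta+\sup\{|N(v,y)|:v\le\theta,\ y\in\mathcal Y\}$. Then $|w|\le C$ until the first spike. In particular,
$$\phi(t)\le\theta+C\quad\text{for all }t\text{, if the neuron never fires.} \tag{5}$$
A reset lowers $w$ by $\theta-v_r$. The set $X:=[-C-\theta+v_r,\,C]\times\mathcal Y$ is invariant between spikes, and $F$ is bounded on $\{x\in X,\ w+\phi\le\theta\}$.

It is convenient to allow drives with finitely many jumps, and to smooth them later. A right-continuous, piecewise $C^1$ drive on $[0,T]$ *fires* if the solution of (3) from $x_0$ has $w(t)+\phi(t)\ge\theta$ for some $t$.

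**Definition 5.** The *rebound index* of the neuron is
$$\rho:=\inf\Big\{\sup_{[0,T]}\phi\;:\;T>0,\ \phi\text{ is a drive on }[0,T]\text{ that fires}\Big\}.$$

Thus $\rho<0$ means that the neuron can be fired by a stimulus that keeps a passive membrane hyperpolarized. Classical post-inhibitory rebound, that is, firing under a nonpositive current, implies $\rho<0$. Indeed, the drive is then nonpositive, and negative at the firing time. Lower it by a small constant, and let it jump to half of its value at that time.

### 3.1 Reaching a single target

The first two lemmas keep neurons at rest and bring them back to it.

**Lemma 6.** There are a norm and constants $r,\varepsilon_0,\lambda>0$ with the following properties. States at distance at most $2r$ differ in $w$ by at most $\theta/3$. If $\|x(0)-x_0\|\le r$, and
$$\phi(t)\le\varepsilon_0,\qquad\int_t^{t+1}|\phi|\le\varepsilon_0\qquad\text{for all }t\ge0,$$
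then $\|x-x_0\|\le2r$ at all times and the neuron never fires. Moreover, $\|x-x_0\|$ decays at rate $\lambda$ while $\phi=0$.

**Proof.** Take the norm given by a quadratic Lyapunov function of the Jacobian at rest, and take $r$ small. For $\|x-x_0\|\le2r$ and $\phi\le\theta/3$, we have $\|F(x,\phi)-F(x,0)\|\le L_0|\phi|$ for some $L_0$. This follows from smoothness when $\phi\ge-1$, and from Assumption 1 otherwise. Hence
$$\tfrac{d}{dt}\|x-x_0\|\le-\lambda\|x-x_0\|+L_0|\phi|.$$
Choose $\varepsilon_0\le\theta/3$ with $L_0\varepsilon_0/(1-e^{-\lambda})<r$. Then the state never leaves the ball of radius $2r$, and $v\le2\theta/3$. $\square$

**Lemma 7.** For every sufficiently large $A\ge C$ there are $\eta,t_1>0$ such that, under the drive $-Ae^{-\eta t}$, no solution starting in $X$ fires. For $t\ge t_1$, all these solutions satisfy $\|x-x_0\|\le r$, and $Ae^{-\eta t}\le\varepsilon_0$.

**Proof.** Let $x_I$ be the equilibrium for the constant drive $I\in[-A,0]$. These equilibria form a compact family with Hurwitz Jacobians. So there are $r_1\le r/4$ and $s>0$, independent of $I$, with the following property. In time $s$, the drive $I$ maps the ball of radius $r_1$ about $x_I$ into the ball of radius $r_1/2$, and meanwhile keeps it within $r/4$ of $x_I$.

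Under the constant drive $-A$, solutions from $X$ have $v\le0$. By Assumption 2 and compactness, they all lie within $r_1/2$ of $x_{-A}$ at a common time $s_0$.

For small $\eta$, the drive $\phi=-Ae^{-\eta t}$ is nearly constant on intervals of length $\max(s,s_0)$. By continuous dependence and induction, $x$ lies within $r_1$ of $x_{\phi(t)}$ at the times $s_0+ks$, and within $r/2$ of it for all $t\ge s_0$. Hence $v\le\theta/3$ after $s_0$. Before $s_0$ we have $v\le C-Ae^{-\eta s_0}<\theta$. Finally, $x_{\phi(t)}\to x_0$, which gives $t_1$. $\square$

Next we single out one gain. For a drive $\phi$ and a number $g\ge0$, let $x_g=(w_g,y_g)$ be the response from rest to $g\phi$.

**Definition 8.** A *primer with range* $\Gamma\in(1,\infty]$ is a drive $\phi$ on $[0,T]$, together with a number $\sigma$, such that for finite $g\in[0,\Gamma]$:

- the supremum of $w_g(t)+g\phi(t)$ over $g$ and $t$ is less than $\theta$, and
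- $w_g(T)+g\sigma\le\theta$, with equality exactly at $g=1$.

After a primer, a jump of the drive to $\sigma$ brings the gain $1$ to threshold, and no other gain in the range.

**Lemma 9.** There is a countable set $\mathcal E$, depending only on $N$ and $Y$, such that the following hold for $\theta\notin\mathcal E$.

(i) If some scalar input fires a gain $g_1>0$ but never fires some gain $g_2>g_1$, then a primer with finite range exists.

(ii) If $\rho<0$, then a primer exists with $\Gamma=\infty$, $\sup\phi<0$ and $\sigma<0$.

**Proof.** For a drive $\phi$ on $[0,T]$ and $\bar g>0$, define
$$\sigma(\theta):=\min_{0<g\le\bar g}\frac{\theta-w_g(T)}{g}.$$
The minimum is attained, because the quotient tends to $+\infty$ as $g\to0$. Call $(\phi,T,\bar g)$ *good* for $\theta$ if
$$\sup_{g\le\bar g,\;t\le T}\big(w_g(t)+g\phi(t)\big)<\theta$$
and $\bar g$ is not a minimizer. Call it *very good* if, in addition, $\bar g\max\{\sup\phi,\sigma(\theta)\}<-C(\theta)$. Both properties are open in $\theta$.

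The function $\sigma(\cdot)$ is concave, and every minimizer $g$ gives a supergradient $1/g$. A concave function of one variable is differentiable outside a countable set, and there the minimizer is unique. The thresholds that admit a good triple are covered by countably many open intervals, each served by one triple. The same holds for very good triples. Let $\mathcal E$ be the union of the resulting countable sets.

Suppose that $\theta\notin\mathcal E$ admits a good triple. Then it admits one with a unique minimizer $g_0$, and $(g_0\phi,g_0\sigma(\theta))$ is a primer with range $\bar g/g_0$. For a very good triple, the range is infinite, since $w_g\le C$ makes both expressions in Definition 8 negative for the gains beyond $\bar g$. It remains to find such triples.

(i) Let $\phi$ be the continuous drive of the given input at gain $1$, and set $\bar g=g_2$. Let $T'>0$ be the first time at which some gain in $[0,\bar g]$ fires. Then $(\theta-w_g(T'))/g\ge\phi(T')$. Equality holds for the gain that fires, and the inequality is strict for $\bar g$. Any $T$ slightly less than $T'$ gives a good triple.

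(ii) Take a drive that fires and satisfies $\phi\le-2a<0$. Choose $\bar g>\max\{1,C/a\}$. As long as
$$\max_{0\le g\le\bar g}\big(w_g(t)-ga\big)\le\theta,$$
all voltages are at most $w_g(t)-2ga<\theta$. Since the gain $1$ eventually fires, this maximum reaches $\theta$ at a first time $T$. Then $\sigma(\theta)=-a$. Also $\bar g$ is not a minimizer, because $w_{\bar g}(T)-\bar ga<0$. The triple is therefore very good. $\square$

**Remark 10.** For almost every $\theta$, the primer has a quadratic margin. Indeed, $\sigma(\cdot)$ is twice differentiable almost everywhere. At such a point, for some $K>0$ and all small $|s|$,
$$\frac{\theta+s-w_g(T)}{g}\ge\sigma(\theta+s)\ge\sigma(\theta)+\frac s{g_0}-Ks^2.$$
Taking $s=(1/g_0-1/g)/(2K)$ shows that a gain $g$ near $g_0$ misses the threshold by at least a constant times $(g-g_0)^2$.

With several electrodes, a primer singles out a hyperplane of gains. The next lemma narrows the hyperplane to a point. The key fact is that a negative primer always contains an instant at which the response is concave in the drive, at some level.

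**Lemma 11.** Let $(\phi,\sigma)$ be as in Lemma 9(ii). Fix $M\ge0$ and $\bar g>1$, and let
$$\mathcal D:=\{(g,z)\in\mathbb R\times\mathbb R^m:0\le g\le\bar g,\ |z|\le Mg\}.$$
For every $\delta>0$ there are drives $\phi_{g,z}$ on $[0,T]$, linear in $(g,z)$, and a number $\sigma'$ as close to $\sigma$ as desired, with the following properties. Write $w_{g,z}$ for the responses and $P(g,z):=w_{g,z}(T)+g\sigma'$.

(a) $-Lg\le\phi_{g,z}\le g\sup\phi$ whenever $g\ge0$ and $|z|\le Mg$, where $L$ does not depend on $\delta$.

(b) The supremum of $w_{g,z}+\phi_{g,z}$ over $\mathcal D\times[0,T]$ is less than $\theta$.

(c) $P(1,0)>\theta$ and $P<2\theta-v_r$ on $\mathcal D$. Moreover, $P<\theta$ at the points of $\mathcal D$ with $|g-1|+|z|\ge\delta$.

**Proof.** Let $\psi_g(t)$ be the gradient of $w(T)$ with respect to $x(t)$ along $x_g$. Define $H_{g,t}(\xi):=\psi_g(t)^\top F(x_g(t),\xi)$. Since $g=1$ maximizes $w_g(T)+g\sigma$, the variational equation gives
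$$\int_0^TH_{1,t}'(\phi(t))\,\phi(t)\,dt=\partial_gw_g(T)\big|_{g=1}=-\sigma>0.$$
As $\phi<0$, there is a time $t_*\in(0,T)$, not a breakpoint of $\phi$, at which $H:=H_{1,t_*}$ satisfies $H'(\phi(t_*))<0$.

If $H$ were convex on $(-\infty,\phi(t_*)]$, it would tend to $+\infty$ at $-\infty$. This contradicts Assumption 1. Hence $H''(d)<0$ for some $d<\phi(t_*)$. Choose $\beta>0$ such that $d+\beta M<\phi(t_*)$ and $H''<0$ on $[d-\beta M,d+\beta M]$.

Take $2m$ consecutive intervals of length $\varepsilon$, starting at $t_*$. On them, replace $g\phi$ by the constants $gd\pm\beta z_j$, $j=1,\dots,m$. This defines $\phi_{g,z}$. The new values are at most $g\phi(t_*)$, and the states change by $O(\varepsilon)$. So (a) holds, and (b) holds for small $\varepsilon$.

The needle variation formula gives, uniformly on $\mathcal D$,
$$w_{g,z}(T)=w_g(T)+\varepsilon\Delta(g,z)+o(\varepsilon),$$
where
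$$\Delta(g,z):=\sum_{j,\pm}\big[H_{g,t_*}(gd\pm\beta z_j)-H_{g,t_*}(g\phi(t_*))\big].$$
The function $\Delta$ is continuous. By strict concavity, $\Delta(1,z)<\Delta(1,0)$ for $z\ne0$.

First choose $\sigma'$ so that $P(1,0)=\theta$. Then
$$P(g,z)-\theta=\big[w_g(T)+g\sigma-\theta\big]+\varepsilon\big[\Delta(g,z)-g\Delta(1,0)\big]+o(\varepsilon).$$
Consider the compact subset of $\mathcal D$ where $|g-1|+|z|\ge\delta$. The first bracket is nonpositive, and it is bounded away from zero outside any neighborhood of $g=1$. In a small such neighborhood, the second bracket is negative and bounded away from zero. So $P<\theta$ on this subset for small $\varepsilon$. Also $P\le\theta+O(\varepsilon)$ on $\mathcal D$. A slight increase of $\sigma'$ now gives (c). $\square$

We now assemble these pieces. Let $\mathcal K\ne\{0\}$ be a closed convex cone that is *pointed*, that is, contains no line. Fix a unit vector $c$ with $c^\top b>0$ on $\mathcal K\setminus\{0\}$, and define the compact set
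$$\mathcal B_G:=\{b\in\mathcal K:1\le c^\top b\le G\}.$$
For one electrode with positive gains, $\mathcal B_G=[1,G]$. The ratio $G$ measures the depth of the population.

**Lemma 12.** Assume one of the following:

(I) $\rho<0$ and $\theta\notin\mathcal E$;

(II) $m=1$, $\mathcal K=[0,\infty)$, and a primer with finite range $\Gamma\ge G$ is given.

There is a constant $\kappa$, and for each $\delta>0$ there are $\varepsilon_1,h_0>0$, all independent of $G$, with the following property. For every $b_*\in\mathcal B_G$ there is a continuous, piecewise $C^1$ waveform $p$ of duration at most $\kappa G$, which we call an *episode*. It vanishes at both ends, has integral zero, and satisfies $|b^\top\Psi|\le\kappa\,c^\top b$ on $\mathcal B_G$. If the neurons in $\mathcal B_G$ start within $\varepsilon_1$ of rest, then:

(i) those in a neighborhood of $b_*$ fire exactly once;

(ii) those with $|b-b_*|\ge\delta|b_*|$ do not fire;

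(iii) under zero input afterwards none fires, and from time $h_0$ on all are within $\varepsilon_1$ of rest.

**Proof.** Put $g_*:=c^\top b_*\ge1$, and introduce the linear functions
$$g:=c^\top b/g_*,\qquad z:=(b-gb_*)/g_*.$$
Then $|z|\le Mg$ on $\mathcal K$, where $M$ is the diameter of $\mathcal B_1$. Moreover, $|b-b_*|\le(|g-1|+|z|)\,|b_*|$.

In case (I), choose $\bar g>1$ with $\bar g\max\{\sup\phi,\sigma/2\}\le-C$, and apply Lemma 11 with $\sigma'\le\sigma/2$. In case (II), we have $z=0$. Take $\bar g=\Gamma$, $\phi_{g,0}=g\phi$, and $\sigma'$ slightly above $\sigma$. Then (b) and (c) of Lemma 11 hold, and $|\phi_{g,0}|\le Lg$ for some $L$.

In both cases $\phi(T)<\sigma$ by Definition 8, so we may assume $\phi(T)<\sigma'$ and $|\sigma'-\sigma|\le1$. Fix $A\ge|\sigma|+1$ as in Lemma 7. All drives below are linear in $b$, so they define $p$.

*Step 1: priming and firing.* Starting from zero, apply $\phi_{g,z}$. Then raise the drive to $g\sigma'$, and lower it to $-Ac^\top b$. Realize every jump by inserting a linear ramp of length $\tau$. Since $F$ is bounded, a ramp moves $x$ by $O(\tau)$, apart from resets, whatever its height.

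Let $\tau,\varepsilon_1\to0$, and consider first $g\le\bar g$. By (b) and continuous dependence, no neuron fires before the last two ramps. On these ramps, the maximal voltage without reset is $P(g,z)+o(1)$. After a reset, the voltage is at most $P-\theta+v_r+o(1)<\theta$. Thus (c) gives (i) and (ii) during this step.

Gains $g>\bar g$ occur only in case (I). On the first ramp their drive is nonpositive and $w=o(1)$. Afterwards their drive is at most $-C$, so they do not fire.

These estimates do not depend on $G$ or $b_*$. Fix $\tau$ and $\varepsilon_1$ accordingly, with the ramps lasting at most one time unit in total. At the end of this step all states lie in $X$.

*Step 2: release.* Restart the clock, and apply $p=-Ae^{-\eta t}c$ for the time $t_1+\eta^{-1}\log G$. The drive of the gain $b$ is at most $-A$ until the time $\eta^{-1}\log(c^\top b)$. Up to then $v\le0$, and the state stays in $X$. From then on the neuron receives exactly the drive of Lemma 7. Hence no neuron fires, and at the end $\|x-x_0\|\le r$ and $|b^\top p|\le\varepsilon_0$. Bring $p$ linearly to zero in one time unit.

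*Step 3: repayment.* So far $\int|b^\top p|\le L_1c^\top b$, where $L_1$ does not depend on $G$, $\delta$ or $b_*$. Append a triangular pulse of $p$, of duration $2L_1G/\varepsilon_0$, that returns $\Psi$ to zero. It satisfies $|b^\top p|\le\varepsilon_0$ on $\mathcal B_G$. Lemma 6 shows that nothing fires, and it gives (iii). The total duration is at most $\kappa G$ for a suitable $\kappa\ge L_1$. $\square$

### 3.2 Controllability

We can now state the main result.

**Theorem 13.** Let $\mathcal K\ne\{0\}$ be a closed convex cone in $\mathbb R^m$.

(i) Suppose that $\rho<0$, $\mathcal K$ is pointed, and $\theta\notin\mathcal E$. Then, for every block length $h>0$, every compact set $\mathcal B\subset\mathcal K\setminus\{0\}$ is selectively controllable under charge-balanced inputs.

(ii) Suppose that $\rho>0$ or that $\mathcal K$ is not pointed. Then some set of at most three gains in $\mathcal K\setminus\{0\}$ is not selectively controllable, even without charge balance.

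**Proof.** (ii) Let $b\in\mathcal K\setminus\{0\}$ have drive $\phi$. If $Gb$ never fires, (5) gives $\phi\le(\theta+C)/G$. When $\rho>0$ and $G>(\theta+C)/\rho$, the gain $b$ then cannot fire.

If $\mathcal K$ contains the line through $b$, and neither $Gb$ nor $-Gb$ fires, then $|\phi|\le(\theta+C)/G$. For large $G$, Lemma 6 shows that $b$ does not fire.

(i) The following argument applies in both cases of Lemma 12. After scaling the input, we may assume $\mathcal B\subset\mathcal B_G$. Given $\mathcal A$ and $\delta$, apply Lemma 12 at each point of $\mathcal A$, with resolution $\delta/\max_{\mathcal B}|b|$. Finitely many of the neighborhoods cover $\mathcal A$. Concatenate their episodes, with pauses in between. This input recruits the right neurons, but it is not yet balanced on each block.

Set $K:=C+\kappa$. Before the episodes, add a triangular pulse of $p$ with integral $Kc$ and duration $2KG/\varepsilon_0$. After them, add its negative. Lemma 6 applies to both pulses. Follow every piece by a pause that returns all neurons to within $\min\{\varepsilon_1,r/2\}$ of rest, and end at a time $nh$. The resulting input has $q(nh)=0$ and two further properties.

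First, consider the compact set of gains $b\in\mathcal B$ with $\operatorname{dist}(b,\mathcal A)\ge\delta$. Their voltages stay uniformly below $\theta$, and
$$w(t)-b^\top\Psi(t)\le\theta/3\qquad\text{for all }t. \tag{6}$$
Indeed, during the episodes $b^\top\Psi\ge(K-\kappa)c^\top b\ge C$. At all other times $b^\top\Psi\ge0$ and $w\le\theta/3$.

Second, follow a gain $b\in\mathcal A$ without applying resets. While its voltage does not exceed $\theta$, its state lies in $X$, so each episode returns it near rest. By Step 1, its voltage strictly exceeds $\theta$, at the latest in the episode that covers $b$. By continuity, it does so at a time that is not a multiple of $h$.

Now we balance each block. For $0<k<n$, add $-q(kh)/\varepsilon$ to $u$ on $[kh-\varepsilon,kh)$, and add $q(kh)/\varepsilon$ on $[kh,kh+\varepsilon)$. The new input satisfies (2) exactly. Since $p(t)=q(t)-\int_0^te^{-(t-s)}q(s)\,ds$, the new passive response is
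$$\tilde p(t)=p(t)-\sum_kq(kh)\max\{0,\,1-|t-kh|/\varepsilon\}+O(\varepsilon).$$
As $\varepsilon\to0$, it stays bounded and converges to $p$ in $L^1$. Hence the solutions of (3) without resets converge uniformly. By the second property and compactness, all of $\mathcal A$ still fires for small $\varepsilon$.

Within $\varepsilon$ of $kh$, (4) shows that the new drive is, up to $o(1)$, a convex combination of $b^\top p(kh)$ and $-b^\top\Psi(kh)$. By the first property and (6), the gains to be spared do not fire on $[0,nh]$. Afterwards their drive is $O(\varepsilon)$, and Lemma 6 keeps them silent. $\square$

With one electrode, a weaker property than rebound already gives full selectivity over a limited range.

**Theorem 14.** Let $m=1$ and $\theta\notin\mathcal E$. Exactly one of the following holds.

(i) Every input that fires a positive gain also fires all larger gains.

(ii) For some $G>1$, the set $[1,G]$ is selectively controllable under charge-balanced inputs, for every $h>0$.

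**Proof.** If (i) fails, Lemma 9(i) gives a primer with range $\Gamma>1$. The proof of Theorem 13(i), in case (II), yields (ii) with $G=\Gamma$. Conversely, (ii) with $\mathcal A=\{1\}$ and small $\delta$ contradicts (i). $\square$

**Example 15.** Consider a smoothed variant of the integrate-and-fire-or-burst model of thalamic neurons (Smith et al., 2000):
$$N=\gamma\,a(v)\,y\,(E-v),\qquad Y=(y_\infty(v)-y)/\tau_y,\qquad \mathcal Y=[0,1],$$
with $\gamma,\tau_y>0$ and $E>\theta$. The functions $a$ and $y_\infty$ are smooth and take values in $[0,1]$. For some $\ell>0$:

- $a=0$ for $v\le-2\ell$, and $a=1$ for $v\ge-\ell$;
- $y_\infty=1$ for $v\le-3\ell$, and $y_\infty=0$ for $v\ge-2\ell$.

Assumption 1 is immediate. The equilibrium $(I,y_\infty(I))$ has a triangular Jacobian with eigenvalues $-1$ and $-1/\tau_y$. For very negative $I$, solutions in $v\le0$ end up in the region $v<-3\ell$, where the system is linear. So Assumption 2 holds.

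Hold the drive at $-3\ell$ until $y=y_1$ is close to $1$. Meanwhile $w=0$. Then raise the drive to $-\ell$ and restart the clock. With $s:=\min\{1,\tau_y\}$, we have $w(t)\ge\gamma y_1(E-\theta)\,te^{-t/s}$ until the neuron fires. Taking $t=s$ shows that $\rho\le-\ell<0$ whenever
$$\gamma s(E-\theta)>e\,(\theta+\ell).$$
For $\gamma=2$, $\tau_y=0.35$, $E=185$ mV and $\ell=5$ mV, this holds for every $\theta\le30$ mV. On the other hand, $N\le\gamma(E+2\ell)$, so $\rho>0$ when $\gamma(E+2\ell)<\theta$. Varying one conductance thus moves the neuron between the two cases of Theorem 13. $\triangle$

**Example 16.** Place three electrodes at non-collinear points $\xi_1,\xi_2,\xi_3$ of a plane. Let the tissue be a compact set strictly on one side of the plane, and give the neuron at $\xi$ the gains $b_j(\xi)=1/|\xi-\xi_j|$.

The three distances determine $\xi$, and the gains lie in the positive orthant. If $\rho<0$ and $\theta\notin\mathcal E$, any closed region can therefore be recruited to any resolution. In particular, a small deep ball can be fired while all the tissue above it stays silent.

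For the neurons of Remark 4 this is impossible. The gains are harmonic, so the gain at the center of a ball is the average of the gains on its boundary. $\triangle$

### 3.3 Minimum time

Fix $\delta>0$. An input *selects* $b_*\in\mathcal B_G$ if it fires $b_*$ and never fires any $b\in\mathcal B_G$ with $|b-b_*|\ge\delta|b_*|$. Let $T^*(G)$ be the least multiple of $h$ such that every $b_*\in\mathcal B_G$ is selected by a charge-balanced input vanishing after that time.

**Theorem 17.** Under the hypotheses of Theorem 13(i), there are $\kappa_0,\kappa_1>0$, independent of $h$ and $\delta$, such that
$$\kappa_0\le\liminf_{G\to\infty}\frac{T^*(G)}G\le\limsup_{G\to\infty}\frac{T^*(G)}G\le\kappa_1.$$
Without charge balance, time $O(\log G)$ suffices.

**Proof.** For a single target, the construction in Theorem 13 uses one episode and two triangular pulses. Their total duration is at most $(\kappa+4K/\varepsilon_0)G$. The pauses are bounded independently of $G$. This gives the upper bound. Without charge balance, Steps 1 and 2 of Lemma 12 suffice, and they take time $O(\log G)$.

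For the lower bound, take a target $b$ with $c^\top b=1$, and let $G\ge1+\delta$. Suppose that a balanced input vanishing after $T$ selects $b$. Since $Gb$ never fires, the drive of $b$ satisfies $\phi\le\alpha:=(\theta+C)/G$. It decays as $e^{-t}$ after $T$, and $\int_0^\infty\phi=0$ by (4). Therefore
$$\int_0^\infty|\phi|=2\int_0^\infty\max\{\phi,0\}\le2\alpha(T+1).$$
As $b$ fires, Lemma 6 forces $2\alpha(T+1)>\varepsilon_0$. Thus $T>\kappa_0G-1$, with $\kappa_0:=\varepsilon_0/(2\theta+2C)$. $\square$

The proof identifies the bottleneck. Firing the far neuron takes a fixed amount of hyperpolarizing charge, and the near neuron tolerates its repayment only at an average rate of order $1/G$.

## 4. Repetitive blocks

Clinical stimulators mostly repeat one pre-programmed block. We therefore now require $u(t+h)=u(t)$ in addition to (2). The block length, which was free in Theorem 13, then limits the depth.

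### 4.1 Minimum block length

**Theorem 18.** Assume the hypotheses of Theorem 13(i), and fix $\delta>0$.

(i) If $h\ge\kappa G+h_0$, every $b_*\in\mathcal B_G$ is selected by repeating one charge-balanced block. The neurons near $b_*$ fire exactly once per block. If the neurons start in arbitrary states with $|v|<\theta$, the same holds from the second block on.

(ii) If a repeated charge-balanced block fires a gain $b$ from rest but never fires $Gb$, then $h>\kappa_0G-1$.

**Proof.** (i) Let the block be an episode followed by a pause. It is balanced by (4). The first two claims follow from Lemma 12 by induction.

Arbitrary initial states with $|v|<\theta$ lie in $X$. In Step 1 the drive is nonpositive, so every reset leaves $w=v_r-\phi\ge v_r$. Hence all states stay in $X$, however often the neurons fire. Steps 2 and 3 and the pause then bring them within $\varepsilon_1$ of rest by the end of the first block.

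(ii) Write the drive of $b$ as $\phi=\bar\phi-\bar\phi(0)e^{-t}$, where $\bar\phi$ is $h$-periodic. By (2), $\bar\phi$ has mean zero. By (5), $\phi\le\alpha:=(\theta+C)/G$, and letting $t\to\infty$ gives $\bar\phi\le\alpha$.

The negative part $\bar\phi^-$ therefore has integral at most $\alpha h$ over a period, and $|\phi|\le\alpha+\bar\phi^-$. A unit interval is covered by $\lceil1/h\rceil$ periods, so
$$\int_t^{t+1}|\phi|\le\alpha(h+2)\le2\alpha(h+1).$$
Since $b$ fires, Lemma 6 gives $2\alpha(h+1)>\varepsilon_0$. $\square$

### 4.2 Spike sequences in networks

The construction also tolerates synaptic coupling of any strength. Suppose that a spike of neuron $j$ at time $s$ adds a current $S_{ij}(t-s)$ to the voltage equation of neuron $i$. Assume that $|S_{ij}|\le S_0$ and that $S_{ij}$ vanishes outside $[0,t_S]$.

**Corollary 19.** Assume the hypotheses of Theorem 13(i), and consider a finite network with distinct gains in $\mathcal K\setminus\{0\}$. Fix any finite sequence of its neurons. For every sufficiently large $h$, one repeated charge-balanced block makes the network emit exactly this sequence of spikes in every block.

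**Proof.** Scale the gains into some $\mathcal B_G$. Choose $\delta$ so small that each episode fires only its target. Until that spike there is no synaptic current. On the last two ramps of Step 1, synaptic currents change the states by $O(\tau)$, so no other spike occurs for small $\tau$.

Replace $C$ by $C+S_0$ in the definition of $X$ and in the choice of $A$. Before Step 2, hold $p=-Ac$ for the time $t_S$. Meanwhile $v\le0$ and the states stay in $X$. Afterwards the synaptic currents have vanished, so Steps 2 and 3 apply as before, with a larger $L_1$. The block consists of the episodes of the desired sequence, each followed by a pause. $\square$

## 5. Conclusion

For identical threshold neurons satisfying Assumptions 1 and 2, with gains in a pointed cone, the sign of the rebound index decides whether waveform design can focus stimulation at all depths. Charge balance does not restrict which regions can then be recruited. It makes the required time, and the length of a repeated block, proportional to the gain ratio.

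The case $\rho=0$ and a countable set of thresholds remain undecided. The results also rest on idealizations. The model is known, firing is defined by a voltage threshold, and the margins shrink as the resolution improves. The currents are not bounded, and near neurons are hyperpolarized in proportion to $G$. Finding the attainable depth and resolution under amplitude limits, noise and heterogeneity is the natural next problem.

## References

Ching, S. and Ritt, J.T. (2013). Control strategies for underactuated neural ensembles driven by optogenetic stimulation. *Frontiers in Neural Circuits*, 7, 54.

Grill, W.M. and Mortimer, J.T. (1997). Inversion of the current-distance relationship by transient depolarization. *IEEE Transactions on Biomedical Engineering*, 44(1), 1–9.

Grossman, N. et al. (2017). Noninvasive deep brain stimulation via temporally interfering electric fields. *Cell*, 169(6), 1029–1041.

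Hoppensteadt, F.C. (1966). Singular perturbations on the infinite interval. *Transactions of the American Mathematical Society*, 123, 521–535.

Li, J.S., Dasanayake, I., and Ruths, J. (2013). Control and synchronization of neuron ensembles. *IEEE Transactions on Automatic Control*, 58(8), 1919–1930.

McIntyre, C.C. and Grill, W.M. (2000). Selective microstimulation of central nervous system neurons. *Annals of Biomedical Engineering*, 28, 219–233.

Merrill, D.R., Bikson, M., and Jefferys, J.G.R. (2005). Electrical stimulation of excitable tissue: Design of efficacious and safe protocols. *Journal of Neuroscience Methods*, 141(2), 171–198.

Nandi, A., Schättler, H., Ritt, J.T., and Ching, S. (2017). Fundamental limits of forced asynchronous spiking with integrate and fire dynamics. *Journal of Mathematical Neuroscience*, 7, 11.

Paduro, E., Chaillet, A., and Sigalotti, M. (2026). A mathematical characterization of neural activation induced by temporal interference stimulation. arXiv:2605.16761.

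Pontryagin, L.S., Boltyanskii, V.G., Gamkrelidze, R.V., and Mishchenko, E.F. (1962). *The Mathematical Theory of Optimal Processes*. Interscience.

Qin, Y., Liu, Z., and van Gerven, M. (2025). Control of discrete-time linear systems with charge-balanced inputs. arXiv:2512.07506.

Ranck, J.B. (1975). Which elements are excited in electrical stimulation of mammalian central nervous system: A review. *Brain Research*, 98(3), 417–440.

Ruan, J., Liu, Z., Stursberg, O., Fan, Y., van Gerven, M., and Qin, Y. (2026). Charge-balanced control of linear systems: Controllability, stabilizability, and periodic regulation. arXiv:2611.02288.

Smith, G.D., Cox, C.L., Sherman, S.M., and Rinzel, J. (2000). Fourier analysis of sinusoidally driven thalamocortical relay neurons and a minimal integrate-and-fire-or-burst model. *Journal of Neurophysiology*, 83(1), 588–610.

van den Honert, C. and Mortimer, J.T. (1979). Generation of unidirectionally propagated action potentials in a peripheral nerve by brief stimuli. *Science*, 206, 1311–1312.
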